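# A Dichotomy for Log-linear Quantifiers on Data with Missing Information

Claude

*Autonomous unpublished manuscript*

Fix a hierarchical log-linear model and the set of attributes whose values may be missing. Let the numbers of categories be part of the input, and assume nothing about the process that erases values. We classify the secured extensions of the resulting likelihood ratio tests. In four explicit families, every local maximum of the profile likelihood is global, and the least value of the test statistic over all completions can be found in polynomial time, up to an additive error of twice the number of cells. In every other case the problem is NP-hard, and unless NP ⊆ BPP no polynomial-time test is both valid and powerful. The optimistic extension is NP-hard for every unsaturated model with an incomplete attribute.

&nbsp;

A generalized quantifier of the GUHA method [5] is a decision function on data matrices, typically a statistical test. Suppose that a pollution process has replaced some entries by the symbol ×. The *secured* extension of a quantifier holds if the quantifier holds in every completion of the data. It keeps the level of the test under any pollution. The *optimistic* extension, introduced by Havránek [7], holds if the quantifier holds in some completion.

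Havránek judges such extensions by whether they can be built into a computer procedure. For the usual quantifiers on 2 × 2 tables he exhibits one best completion that decides the optimistic extension. For many-valued attributes and multiway tables, two questions arise:

(i) For which models can the extreme completions be evaluated efficiently?

(ii) Where this is impossible, could a different test be efficient and still valid under arbitrary pollution?

We answer both questions for all hierarchical log-linear models and all choices of incomplete attributes. Throughout, the set of attributes is fixed and their value sets may grow. The first question is answered in Theorems 1.3 and 4.1, the second in Theorem 5.2.

The closest earlier work is that of Jaeger [9]. He expresses the likelihood, maximized over all pollution mechanisms, as a minimum of a divergence over fractional completions. He names multiple maxima as a main difficulty and gives an iterative procedure with no guarantee of global optimality. Theorem 1.3 says exactly when, for log-linear models, the level sets of this likelihood can fall apart.

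Worst-case completions also underlie the bounds in [8] and the rank tests in [15]. Evidence of computational limits for Gaussian estimation under non-ignorable missingness is given in [14]. Hardness is known for several individual problems related to ours: nonnegative rank [13], maximization of mutual information [10], and possible independence in the relational, non-probabilistic sense [6]. Our contribution is the complete classification.

## 1. THE SECURED APPROACH

**1.0.** Let V be a finite set of attributes. A *hierarchical model* is a family Δ of subsets of V, called *faces*, which is closed under subsets and contains all singletons. It is *saturated* if V ∈ Δ. Two distinct attributes are *adjacent* if they form a face. We write ∂v for the set of attributes adjacent to v, and ∂U for the union of the sets ∂v, v ∈ U. The set U ⊆ V consists of the attributes that may be missing.

The pair (Δ, U) is fixed. An input consists of finite nonempty value sets Ω_v and a data matrix with m rows. Put Ω = ∏ Ω_v and N = card Ω. The elements of Ω are *cells*. A *card* is a row in which × occurs only at attributes from U. We identify it with the set S ⊆ Ω of cells that complete it. The relative frequency of S in the data is w(S).

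A *fractional completion* of a nonnegative weight function w on cards is a vector x on Ω obtained by distributing each weight w(S) over the cells of S. The *ordinary* completions are those obtained by completing each row to one cell. The sum of the entries of x is denoted by |x|.

**1.1.** Let L be the linear space spanned by those functions on Ω that depend only on the attributes of one face. Let E be the set of positive probability vectors μ with log μ ∈ L. Put

K(x, μ) = Σ x(ω) log (x(ω)/μ(ω)),  G(x) = inf {K(x, μ); μ ∈ E}.

For complete data with relative frequencies x, the likelihood ratio quantifier rejects the model when 2mG(x) exceeds a threshold. Its secured extension is therefore decided by

D°(w) = min {G(x); x an ordinary completion of w}.

We also put

d(w, μ) = min {K(x, μ); x a fractional completion of w},  D(w) = inf {d(w, μ); μ ∈ E}.

Up to a term independent of μ, the function −m·d(w, μ) is the log-likelihood maximized over all row-wise pollution mechanisms [9, Theorem 3.3].

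**1.2. Definition.** The pair (Δ, U) is *tame* if at least one of the following conditions holds. Otherwise it is *wild*.

- (T1) V − {v} ∈ Δ for every v ∈ U.
- (T2) U ∪ ∂U ∈ Δ.
- (T3) U = {Y} and ∂Y ∈ Δ.
- (T4) U consists of two non-adjacent attributes X, Y, and V − {Y} ∈ Δ.

**1.3. Theorem.** For every pair (Δ, U) we have D(w) ≤ D°(w) ≤ D(w) + N/m. Moreover:

(a) *Let the pair be tame.* Then D(w) can be computed to within ε in time polynomial in N, m and log (1/ε). For any data, any μ⁰, μ¹ ∈ E are joined by a continuous path μˢ in E with

d(w, μˢ) ≤ (1 − s) d(w, μ⁰) + s d(w, μ¹),  0 ≤ s ≤ 1.

In particular, every local minimum of d(w, ·) on E is global, and all sets {μ ∈ E; d(w, μ) < c} are connected.

(b) *Let the pair be wild.* Then, for some polynomial P, it is NP-hard to distinguish data with D°(w) = 0 from data with D(w) ≥ 1/P(N + m). For some data and some c, the set {μ ∈ E; d(w, μ) < c} is disconnected.

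Part (a) is proved in Section 2 and part (b) in Section 3. We first prove the opening inequalities and two lemmas.

**1.4.** Clearly D ≤ D°. Take μ ∈ E and a fractional completion x. Complete the rows independently at random, in the proportions used to form x, and call the resulting frequencies x′. Then x′ has mean x, and Var x′(ω) ≤ x(ω)/m. Summing over the support of x, we have K(x′, x) ≤ Σ (x′ − x)²/x. Hence

𝔼 K(x′, μ) = K(x, μ) + 𝔼 K(x′, x) ≤ K(x, μ) + N/m.

This gives D° ≤ D + N/m.

**1.5.** In Sections 1 and 2, Q denotes a positive function on the cards occurring in the data. We say that Q *fits into* μ if some fractional completion of Q is at most μ in every cell. The following lemma is a form of Jaeger's identity.

**Lemma.** d(w, μ) = min {K(w, Q); Q fits into μ}.

*Proof.* Let π(S, ω) distribute w, with resulting completion x. Put ρ(S, ω) = π(S, ω) μ(ω)/x(ω) on the support of x, and Q(S) = Σ_ω ρ(S, ω). Then Q fits into μ, and the log-sum inequality gives K(w, Q) ≤ K(π, ρ) = K(x, μ).

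Conversely, let ρ distribute Q within μ. Then π(S, ω) = ρ(S, ω) w(S)/Q(S) defines a completion x of w with K(x, μ) ≤ K(π, ρ) = K(w, Q). ∎

**1.6. Lemma.** Every wild pair has one of the following obstructions. In each of them the named attributes are distinct.

- (O1) ∂X ∉ Δ for some X ∈ U.
- (O2) Some X₁, X₂ ∈ U are adjacent, and some Y ∈ U is adjacent to neither.
- (O3) Some X, Y ∈ U are non-adjacent, and neither V − {X} nor V − {Y} is a face.
- (O4) Some X, Y ∈ U lie in a minimal non-face, and some W ∈ V is adjacent to neither.

*Proof.* Assume that no obstruction occurs. If card U ≤ 1, then (T1) or (T3) holds.

Suppose that X, Y ∈ U are non-adjacent. Since (O3) fails, we may assume V − {Y} ∈ Δ. A third member X′ of U would then be adjacent to X. If it were adjacent to Y, we would have (O1) at X′. Otherwise we would have (O2). So (T4) holds.

There remains the case of at least two attributes in U, all pairwise adjacent. For X, Y ∈ U the face ∂X contains Y, so {X} ∪ ∂X ⊆ {Y} ∪ ∂Y. Thus {X} ∪ ∂X is the same set C for all X ∈ U. If C ∈ Δ, then (T2) holds. If C = V, then (T1) holds. Otherwise C contains a minimal non-face. This non-face contains U, because C − {X} is a face for each X ∈ U. Any W ∉ C now gives (O4), a contradiction. ∎

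## 2. THE TAME CASES

**2.0.** We drop the normalization |μ| = 1, which turns the problem into a geometric program. Then we restore the normalization by adding mass without leaving the model.

For a positive vector μ and a set T ⊆ Ω, put

h(T) = μ(T) + Σ {Q(S); S ∩ T = ∅},  Ψ(μ, Q) = max_T h(T).

Note that Ψ ≥ h(Ω) = |μ|. By the weighted form of Hall's theorem, Q fits into μ iff Σ {Q(S); S ⊆ A} ≤ μ(A) for every A ⊆ Ω. For |μ| = 1 this says exactly that Ψ ≤ 1.

Call (μ, Q) *admissible* if

(1) Ψ(μ, Q) ≤ 1,

(2) Q({ω})/μ(ω) ≤ 1 for each one-cell card {ω} in the data.

The left sides are maxima of sums of monomials. By Hölder's inequality, admissibility is therefore preserved by weighted geometric means.

The next lemma is the greedy saturation argument familiar from polymatroids [2].

**2.1. Lemma.** Let (μ, Q) be admissible and let R₁, …, R_k ⊆ Ω be nonempty, k ≥ 1. For i = 1, …, k in turn, multiply μ on R_i by the largest factor that preserves (1). Call the result μ⁺ the *filling* of μ. Then:

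- (μ⁺, Q) is admissible;
- μ⁺ depends continuously on (μ, Q), and μ⁺ = μ if |μ| = 1;
- for (μ⁺, Q), some set T with h(T) = 1 meets every R_i.

*Proof.* The factor at step i is

1 + min {(1 − h(T))/μ(T ∩ R_i); T ∩ R_i ≠ ∅},

evaluated at the current μ. This gives the first two assertions.

Call T *tight* if h(T) = 1. After step i some tight set meets R_i, and it stays tight afterwards. Term by term, h(T ∪ T′) + h(T ∩ T′) ≥ h(T) + h(T′). Since h ≤ 1, a union of tight sets is tight. ∎

**2.2. The case (T1).** A *line* is a card with exactly one ×. Fill along Ω and along all lines. By (T1) the indicators of these sets belong to L, so log μ ∈ L implies log μ⁺ ∈ L.

The set T from 2.1 meets every line, so every card disjoint from T is a single cell. By (2),

1 = h(T) ≤ μ⁺(T) + μ⁺(Ω − T) = |μ⁺| ≤ 1.

Thus μ⁺ ∈ E and Q fits into μ⁺. By 1.5,

D(w) = inf {K(w, Q); (μ, Q) admissible, log μ ∈ L}.

Given μ⁰, μ¹ ∈ E, take the minimizers Q⁰, Q¹ from 1.5. Form the geometric mean of the two pairs with weights 1 − s and s, and fill it. Since K(w, Q) is affine in log Q, this gives the path required in 1.3 (a). The argument includes the case U = ∅.

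**2.3. Separating the complete attributes.** In the remaining cases put Z = V − U. Let t be the marginal of w on Z. For a value z of Z, let w_z and μ_z be the conditional distributions. Every completion has marginal t, so

d(w, μ) = K(t, μ_Z) + Σ_z t(z) d(w_z, μ_z).

Under each of (T2)–(T4), the set B = ∂U − U is a face. The normalizing constant of μ_z depends on z only through B. Hence μ_Z ranges over the model induced by Δ on Z, independently of the family (μ_z). The first summand is covered by 2.2 with no incomplete attributes, and we need only treat the second.

Under (T2), μ_z is an arbitrary positive probability vector depending on z only through B. By joint convexity of K, d(w_z, μ_z) is convex in μ_z. Straight segments therefore give the required paths.

**2.4. The cases (T3) and (T4).** Under (T3), add a dummy attribute X with one value. In both cases the conditional distributions are exactly the tables

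μ_z(i, j) = p_z(i) q_z(j),

where p_z and q_z are positive probability vectors, the p_z are unrestricted, and log q ∈ Θ. Here Θ is the space of functions of (z, j) spanned by all functions of z and all functions of a face contained in Z ∪ {Y}.

Now allow unnormalized p_z and q_z. For each z impose (1) and (2) on (p_z ⊗ q_z, Q_z), and impose also

(3) (|q_z|/q_z(j)) · Σ {Q_z(S); S lies in column j} ≤ 1 for every j.

These conditions are preserved by geometric means. They hold whenever p_z and q_z are normalized and Q_z fits into p_z ⊗ q_z.

Conversely, suppose that they hold, and omit the index z. Replace (p, q) by (|q|p, q/|q|). This preserves the conditions and keeps log q in Θ. Then fill along the rows of the table, which changes only p, say to p⁺.

The tight set T meets every row. So a card disjoint from T is a single cell or a whole column. Let J be the set of columns disjoint from T. Use (3) for the cards in these columns, and (2) for the other cards disjoint from T. We obtain

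1 = h(T) ≤ |p⁺| (1 − q(J)) + q(J).

Since T is nonempty, q(J) < 1, and hence |p⁺| ≥ 1. By (1), |p⁺| = 1 and Q fits into p⁺ ⊗ q.

Thus minimizing Σ t(z) K(w_z, Q_z) subject to (1)–(3) and log q ∈ Θ gives the correct infimum. Taking geometric means, normalizing and filling gives the required paths.

**2.5. Running time.** We use the following consequence of the ellipsoid method [4, Theorem 4.3.13]. Suppose that a convex function on ℝⁿ has a Lipschitz constant of polynomial bit length and can be evaluated to any number of bits in polynomial time. Then its minimum over a given full-dimensional rational polytope can be approximated to any number of bits in polynomial time.

In 2.2 and 2.4, let u be the vector of logarithms of all variables. It ranges over an explicit rational linear space, and the objective f(u) is affine. Let Φ(u) be the maximum of 1 and the left sides of the constraints. The function

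H(u) = f(u) + 2 log Φ(u)

is convex and Lipschitz. Dividing μ (or p) by Φ and Q by Φ² produces a feasible point with objective H(u). So inf H is the required infimum.

The number Ψ is the largest weight of an independent set in the bipartite incidence graph of cells and cards. Divide all weights by the largest one, so that Ψ ≥ 1, round them, and compute a minimum cut. This evaluates log Ψ, and hence H, in polynomial time.

It remains to bound the search region. Let ε < 1 be rational. Take a feasible u whose vectors μ (or p_z, q_z) are normalized and whose objective is within ε of the infimum. All coordinates of u are at most 0. The infimum is at most log N, and all nonzero frequencies are at least 1/m. Therefore

log Q(S) ≥ −M₀,  where M₀ = m (1 + log (mN)).

By (2) and (3), every variable in the denominator of a nonzero left side is also at least exp (−M₀).

Put M = ⌈M₀ + log (N/ε)⌉ + 1, and impose the following conditions on a point u′ of the linear space. If u_i ≤ −M, require u′_i ≤ −M. Otherwise require u′_i to lie between two consecutive nonpositive multiples of ε that enclose u_i. Every solution has f(u′) ≤ f(u) + ε and Φ(u′) ≤ 1 + O(ε). This is a solvable linear system of polynomial size, so it has a solution of polynomial bit length. Hence it suffices to minimize H over a box of polynomial bit length.

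Under (T2) the conditional problem is convex as it stands. Use as variables the vectors μ_z ≥ 0, one for each value of B, with |μ_z| ≤ 1, and the amounts ρ_z(S, ω) ≥ 0 that distribute Q_z within μ_z. All constraints are linear. By the bound on Q we may add Q_z(S) ≥ 4^(−M), and continue −log linearly below this value. The quoted result applies again. This proves Theorem 1.3 (a). ∎

## 3. THE WILD CASES

**3.0.** For each obstruction we start with an instance of size n of an NP-hard problem and construct weighted cards w. The weights are rational but not normalized. Their total and their common denominator are polynomial in n.

Call a positive vector μ with log μ ∈ L *close* if it differs by at most δ in each cell from some fractional completion of w. We shall prove two assertions.

(A) Every solution of the instance gives a fractional completion that has a polynomial common denominator and is a limit of vectors μ with log μ ∈ L.

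(B) If δ is a sufficiently small inverse polynomial in n, every close μ gives a solution.

These imply the hardness in 1.3 (b). Indeed, clearing denominators gives a data matrix of polynomial size. By integrality of flows, the completion in (A) is then an ordinary one, so D° = 0. If there is no solution, (B) and Pinsker's inequality give D ≥ (δ/|w|)²/2.

We write ≈, ≲, ≳ for relations that hold up to an error of δ times a polynomial in n. For a close μ and any T ⊆ Ω,

(4) Σ {w(S); S ⊆ T} ≲ μ(T) ≲ Σ {w(S); S ∩ T ≠ ∅}.

An attribute may *host* several auxiliary variables, and its value is then their tuple. Unused attributes have one value. A *switch* on a set C of attributes is a vector of binary variables, one hosted by each member of C. It is *on* if all its components equal 1. In particular, the switch on ∅ is always on.

We repeatedly use the following *box rule*. Take variables whose hosts form a non-face, choose two values for each, and fix all other variables. Then the alternating sum of log μ over the resulting box is zero. The reason is that each generator of L is independent of at least one chosen variable.

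The *cross ratios* of a positive two-way table are the numbers μ(a, b) μ(a′, b′)/(μ(a, b′) μ(a′, b)).

**3.1. The obstruction (O1).** Choose a minimal non-face F ⊆ ∂X, and then a minimal F′ ⊆ F with F′ ∪ {X} ∉ Δ. All members of F are adjacent to X, so F′ contains two distinct attributes A and B. Put a switch c on F′ − {A, B} and a switch s on F − F′.

We reduce from 3-colourability [3], using a rectangle gadget in the manner of Orlin [11] and Shitov [12]. A *pair* is an ordered pair e = (u, v) of distinct non-adjacent vertices of the given graph. The values of A and of B are the vertices and the pairs. The values of X are the colours 0, 1, 2 and two labels e′, e″ for each pair. Let k be the number of values of X. The following cards have weight 1:

- where s is off, all complete cards with X = 0;
- where s is on and c is off, all complete cards;
- where both are on (the *main layer*), in the coordinates (A, B, X), the card (u, u, ×) for each vertex u, and for each pair e = (u, v) the cards

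(u, v, ×), (u, e, ×), (e, v, ×), (e, e, e′), (e, e, e″).

*Proof of (A).* Take a proper colouring. In the main layer, let the colour with class I occupy I × I. If the vertices of e = (u, v) have different colours, let e′ occupy {u, e} × {v, e} and let e″ occupy {(e, e)}. Otherwise let e′ occupy {u, e} × {e} and let e″ occupy {e} × {v, e}. This is a completion in which every value ℓ of X occupies a rectangle, possibly empty.

Let g_ℓ and h_ℓ be the indicators of the sides of this rectangle, increased by ε. As ε → 0, the completion is the limit of the product of these factors:

- g₀(a) h₀(b) on the main layer;
- g_ℓ(a) h_ℓ(b)/(g₀(a) h₀(b)) wherever c is on and X = ℓ;
- ε³ for each zero component of s, wherever X ≠ 0.

The logarithms of the factors belong to L. The faces used are, respectively, proper subsets of F, proper subsets of F′ joined with X, and the sets {v, X} with v ∈ F.

*Proof of (B).* Apply the box rule to F at X = 0. At every corner outside the main layer μ ≈ 1. So the cross ratios of μ(·, ·, 0) in the main layer are ≈ 1. Next apply the rule to F′ ∪ {X}, with s on and with the values 0 and ℓ of X. It shows that the cross ratios of every table μ(·, ·, ℓ) in the main layer are ≈ 1.

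Call ℓ *present* at a vertex y if μ(y, y, ℓ) > 1/(2k). By (4), some value is present at each vertex.

Suppose that a label ℓ of e = (u, v) is present at y. Since μ(e, e, ℓ) ≳ 1, we get μ(y, e, ℓ) μ(e, y, ℓ) ≳ 1/(2k). But y cannot equal both u and v, so one factor is ≈ 0, while the other is ≲ 1. This is impossible. In the same way, no colour is present at two adjacent vertices. We thus obtain a proper 3-colouring. ∎

**3.2. The obstruction (O2).** Use only X₁, X₂ and Y. The model then consists of the tables p(i, j) q(k), where we may take |q| = 1. We reduce from the question whether a graph on {1, …, n} has an independent set of size t, where 1 ≤ t ≤ n [3]. Put

ε = 1/(50n²),  σ = 1/2 − (3n − 2t)ε.

The values of X₁ are 0, r, s and the edges. The values of X₂ are a, b, 1, …, n. The values of Y are 0, ∞, 1, …, n. Table 1 lists the cards, with j and k ranging over 1, …, n.

*Table 1.*

| cards | weight of each |
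|---|---|
| (r, a, k) | ε |
| (r, a, ∞) | 1/2 |
| (r, a, ×) | 1/2 − nε |
| (e, a, j) and (e, b, k), for each edge e = {j, k}, j < k | ε |
| (e, ×, ×), for each edge e | 4/3 − 2ε |
| (×, j, ∞) | 1/2 |
| (×, j, k), k ≠ j | 3ε |
| (s, j, ×) | 3 |
| (0, ×, 0) | tσ |
| (0, ×, ×) | tε |

*Proof of (A).* Let I be independent and of size t. Put q(0) = σ and q(∞) = 1/2. Put q(k) = ε for k ∈ I and q(k) = 3ε for the other vertices. We define p as follows.

- Put p(r, a) = 1. This uses exactly the cards with X₁ = r.
- For e = {j, k} with j < k, put p(e, a) = ε/q(j) and p(e, b) = 4/3 − p(e, a). Independence gives p(e, b) ≥ ε/q(k). So the two complete cards fit, and (e, ×, ×) supplies the rest.
- Put p(0, j) = 1 for j ∈ I. The cells (0, j, 0) use up (0, ×, 0), and the cells (0, j, j) use up (0, ×, ×). The other cells over (0, j) are supplied by the cards (×, j, ·).
- Send the unused weight of each card (×, j, y) to the cell (s, j, y). This weight is at most 3q(y). So (s, j, ×) can be distributed to give p(s, j) q(y) for all y, with p(s, j) ≥ 3.

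All other entries of p are zero. Then p ⊗ q is the required completion.

*Proof of (B).* We apply (4) repeatedly. First, p(r, a) ≲ 1. Hence q(k) ≳ ε for every vertex, q(∞) ≳ 1/2, and q(0) ≲ 1/2.

Let I be the set of vertices k with q(k) < 1.4ε. For an edge e = {j, k} with j < k we have

p(e, a) q(j) ≳ ε,  p(e, b) q(k) ≳ ε,  p(e, a) + p(e, b) ≲ 4/3.

Since 2/1.4 > 4/3, the set I is independent.

Write p_j = p(0, j). Only the card (0, ×, ×) meets {(0, a, ∞), (0, b, ∞)}, so p_a + p_b ≲ 2tε. Summing over vertices, the card (0, ×, 0) now gives

Σ p_j ≳ 2tσ − 2tε ≥ t − 6n²ε.

The cell (0, j, ∞) gives p_j ≲ 1 + 2tε. The set of all cells (0, j, j) gives Σ p_j q(j) ≲ tε, and therefore

Σ p_j + 0.4 Σ_{j∉I} p_j ≲ t.

It follows that Σ_{j∉I} p_j ≲ 15n²ε, and hence

t − 21n²ε ≲ Σ_{j∈I} p_j ≲ card I + 2n²ε.

As 23n²ε < 1/2, we conclude that card I ≥ t. ∎

**3.3. The obstructions (O3) and (O4).** In both cases V − {X, Y} contains attributes A, B and sets C, C_X, C_Y, possibly overlapping, such that

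- C ∪ C_X ∪ {X} and C ∪ C_Y ∪ {Y} are faces;
- C ∪ {X, Y}, C_X ∪ {X, B} and C_Y ∪ {Y, A} are non-faces.

Under (O4), let C be the minimal non-face with X and Y removed, and put C_X = C_Y = ∅ and A = B = W. Under (O3), put C = ∅. Choose a minimal F ⊆ V − {X, Y} with F ∪ {X} ∉ Δ, pick B ∈ F, and put C_X = F − {B}. Choose A and C_Y symmetrically.

We reduce from the following problem: given a digraph on {1, …, n}, n ≥ 2, and an integer k with 0 ≤ k ≤ n, is there a set of exactly k vertices that no arc leaves?

This problem is NP-hard. Suppose that we seek a clique of size h in a graph with e ≥ h(h − 1)/2 edges. Replace each vertex by a directed cycle of length e + 1. Replace each edge by a node with arcs to the cycles of its two ends. A closed set of size h(e + 1) + h(h − 1)/2 must consist of h cycles and h(h − 1)/2 edge nodes, so such sets correspond exactly to the cliques of size h.

Let X and Y have the values 0, 1, …, n. Put

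λ = 1/(2n),  g = λ²/(1 − λ),  γ = (g/λ)² < 1.

We use the following *blocks* of cards in the coordinates (X, Y). In each block, the card (×, ×) brings the total weight to 1.

- Block [i, j], for vertices i and j, has (i, ×) and (×, j), each with weight λ.
- Block [X] has (0, ×) with weight 1 − nλ − kg.
- Block [Y] has (×, 0) with weight 1 − nλ − (n − k)g.

For probability vectors p and q, write p(i) = λ + gα_i and q(j) = λ + gβ_j for i, j ≥ 1. By Hall's theorem, p ⊗ q is a completion of [i, j] iff p(i) ≥ λ, q(j) ≥ λ and p(i) + q(j) − p(i)q(j) ≥ 2λ. Equivalently,

(5) α_i ≥ 0,  β_j ≥ 0,  α_i + β_j ≥ 1 + γ α_i β_j.

The conditions for [X] and [Y] are, respectively,

(6) Σ α_i ≤ k,  Σ β_j ≤ n − k.

Make a list of blocks. It contains each [i, i] twice, in consecutive positions. It also contains [i, j] for each arc j → i with i ≠ j, and the blocks [X] and [Y]. Index the list by the residues modulo its length r. Let A and B host variables a and b ranging over these residues. Put switches c, c_X, c_Y on C, C_X, C_Y.

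A *layer* is given by values of a, b and the switches. Call X *live* in a layer if c and c_X are on, and call Y live if c and c_Y are on. Each layer receives total weight 1. If X and Y are both live, the layer carries block number b − a. Otherwise a live attribute is missing, and the attributes among X, Y that are not live are observed and jointly uniform.

*Proof of (A).* Let I be a closed set of size k. Let α be its indicator and put β = 1 − α. Then (5) and (6) hold for all listed blocks, and p and q are positive. In each layer make X and Y independent. Give them the distributions p and q when live, and uniform distributions otherwise. This is a completion. Its logarithm belongs to L, since C ∪ C_X ∪ {X} and C ∪ C_Y ∪ {Y} are faces.

*Proof of (B).* Where c is off, μ ≈ 1/(n + 1)². The box rule for (c, X, Y) shows that in every layer all cross ratios of (X, Y) are ≈ 1. So each entry of a layer equals the product of its two marginals, up to a factor ≈ 1.

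Where X is not live, its marginal is ≈ uniform, so μ(i, j)/μ(i′, j) ≈ 1 there. Apply the box rule to (c_X, X, b), with c and c_Y on. It shows that, among layers with both attributes live, the ratios μ(i, j)/μ(i′, j) do not depend on b, up to factors ≈ 1. The same then holds for the X-marginal. Symmetrically, the Y-marginal approximately does not depend on a.

Hence these layers are ≈ pᵃ ⊗ qᵇ for some probability vectors pᵃ and qᵇ. By (4), the corresponding αᵃ and βᵇ satisfy the conditions of block b − a, with ≳ and ≲ in place of ≥ and ≤. Every a and every b meets every block.

Sum the last inequality of (5) over the 2nr layers that carry blocks [i, i]. Each α_iᵃ and each β_iᵇ occurs twice, so by (6) the left side is ≲ 2nr. All the products α_iᵃ β_iᵇ are ≳ 0. Consequently, in each of these layers,

α_iᵃ + β_iᵇ ≈ 1 and α_iᵃ β_iᵇ ≈ 0.

So one of the two numbers is ≈ 0 and the other is ≈ 1. The two consecutive copies of [i, i], taken with the same b, give α_iᵃ ≈ α_iᵃ⁻¹.

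Thus there is one set I such that every αᵃ is ≈ the indicator of I, and every βᵇ is ≈ the indicator of its complement. By (6), card I = k. By (5), no arc leaves I. ∎

**3.4. Disconnected level sets.** For the data built above, consider {μ ∈ E; d < (δ/|w|)²/2}. After rescaling, this set consists of close vectors. It also contains points arbitrarily near each completion from (A). Choose the instances as follows.

- In 3.1 take a triangle. Then exactly one colour is present at the first vertex.
- In 3.2 take a single edge and t = 1. Then exactly one of q(1), q(2) is less than 1.4ε.
- In 3.3 take n = 2, k = 1 and no arcs. Then, in a fixed layer with both attributes live, either α₁ < 1/2 or α₁ > 1/2.

In each case the alternatives are open conditions, and all of them occur. So the set is disconnected. Together with 1.6, this proves Theorem 1.3 (b). ∎

## 4. THE OPTIMISTIC APPROACH

**4.0.** The optimistic extension is decided by D*(w), the maximum of G over ordinary completions. For independence of two attributes, its hardness is essentially Theorem 3 of [10]. We reuse that reduction in the first case below. The cyclic construction in the second case resembles one used for Birkhoff decompositions [1].

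**4.1. Theorem.** Let Δ be unsaturated and U ≠ ∅. Then, for some polynomial P, it is NP-hard to compute D*(w) to within 1/P(N + m).

*Proof.* It is NP-hard to decide whether positive integers σ₁, …, σ_n, given in unary, can be split into k groups with equal sums [3]. Fix X ∈ U.

*First case: X belongs to a minimal non-face F.* Put A = X and choose B ∈ F − {X}. Give X the values modulo k. For b = 1, …, n take σ_b rows with (X, B) = (×, b).

*Second case: X belongs to no minimal non-face.* Then adding X to any face gives a face. Choose a minimal non-face F and distinct A, B ∈ F. Give A and X the values modulo k. For every a and b take σ_b rows with (A, B, X) = (a, b, ×).

Let y be the table of counts of a completion of these rows, and put s = |y|. Let J(y) be s times the mutual information of A and B. In the second case this information, and the entropies below, are also conditional on X. Then

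s log k − J(y) = s (log k − H(A)) + s H(A | B).

Both terms are nonnegative. Since y is integral, a nonzero first term is at least 1/(2k²s²) by Pinsker's inequality, and a nonzero second term is at least log 2.

In the first case, both terms vanish exactly when y describes a split into equal sums. In the second case, suppose that both vanish. For each b, the k values of A must then receive the k values of X bijectively. Any one value of X therefore assigns each whole σ_b to one value of A, and the groups have equal sums. Conversely, a split f gives such a completion by A = f(B) + X modulo k. So it is NP-hard to approximate max J to inverse polynomial accuracy.

Now put a switch on F − {A, B} and place the above rows where it is on. Where it is off, put M complete rows in every cell. For a completion x of the whole matrix, given as counts,

m G(x/m) = inf {Σ φ(x(ω), exp η(ω)); η ∈ L},

where φ(u, v) = u log (u/v) − u + v ≥ (√u − √v)². Likewise, J(y) is the infimum of Σ φ(y, exp η) over functions η that are additive in A and B (for each value of X, in the second case).

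Any such additive function, extended by log M where the switch is off, belongs to L. Hence m G(x/m) ≤ J(y) ≤ s log k.

Conversely, take η ∈ L with objective at most s log k + 1, and let M be large. Where the switch is off, η differs from log M by O(√((s log k + 1)/M)). By the box rule for F, the restriction of η to the remaining layer is within some τ of the same order of an additive function η′. On that layer,

Σ φ(y, exp η) ≥ Σ φ(y, exp (η′ − τ)) − 2τs ≥ J(y) − 2τs.

A polynomially large M makes this error much smaller than the gap found above. ∎

## 5. DISCUSSION

**5.1.** The hardness in 1.3 (b) is not a defect of one particular statistic. Call a probability distribution on cards a *null law* if it has a fractional completion in the closure of E. These are the laws of a row that is drawn from the closed model and then polluted by a mechanism depending arbitrarily on that row.

An *efficient test* is a randomized algorithm that receives the value sets, a number ε > 0, and independent cards from an unknown law. It runs in time polynomial in N and 1/ε. With probability at least 2/3, it accepts if the law is null, and rejects if the law has ℓ₁-distance at least ε from every null law.

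**5.2. Theorem.** Every tame pair has an efficient test, which keeps its level even if the pollution depends on the whole data matrix. No wild pair has an efficient test unless NP ⊆ BPP.

*Proof.* Let the complete rows be independent with law μ in the closure of E, and let x be their relative frequencies. Under any pollution, D(w) ≤ G(x) ≤ K(x, μ). There are at most (m + 1)^N possible vectors x, and each has probability at most exp (−mK(x, μ)). Therefore the event

m D(w) > N log (m + 1) + log (1/α)

has probability at most α. For a tame pair, compute a lower bound for D(w) accurate to 1/m, and reject when it satisfies this inequality with α = 1/3.

A function Q that fits into some μ ∈ E can be enlarged to a null law by adding complete cards. By 1.5 and Pinsker's inequality, D(w) is therefore at least half the squared ℓ₁-distance from w to the null laws. There are O(N) cards, since V is fixed. So for m polynomial in N and 1/ε, the frequencies w are within ε/2 of their law with probability at least 2/3. Under the alternative this gives D(w) ≥ ε²/8, and the test rejects once the polynomial is large enough.

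For a wild pair, sample cards from the law w/|w| constructed in Section 3. If the instance has a solution, this law is null by (A). Suppose that it has none. If a null law were within ℓ₁-distance less than δ/|w| of w/|w|, we could distribute the cards of w in the same proportions as those of the null law. This would produce a close μ, contrary to (B). So an efficient test with ε = δ/|w| decides an NP-hard problem with bounded error. ∎

**5.3.** Table 2 applies Definition 1.2 to some common models.

*Table 2.*

| model | tame exactly when |
|---|---|
| no interaction of the highest order | always |
| X independent of Y given a third attribute Z | Z ∉ U |
| mutual independence of at least three attributes | card U ≤ 1 |
| main-effects logit model for Y on at least three regressors, whose joint law is unrestricted | U ⊆ {Y} |

If every attribute may be missing, only the saturated model and the model without the highest-order interaction are tame. For three attributes, the model with all two-factor interactions is thus tame, although every smaller hierarchical model is wild.

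**5.4.** The results have three limits. First, the hardness needs growing value sets: if V and all value sets are fixed, the possible tables can be enumerated in polynomial time. Second, it is a worst-case statement with an inverse polynomial gap. Third, in the tame cases we compute D to any accuracy, but the secured statistic 2mD° only to within 2N. The exact computation of D° is not settled here, and the test in 5.2 does not need it.
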